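# Worst-Case Sample Complexity of Stochastic MIMO Waterfilling: Beyond the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing the ergodic sum-rate of a multiple-access channel with $I$ users, $n\ge2$ antennas per user and $m$ receive antennas, given $t$ independent samples of an unknown joint channel distribution. There are $In^2$ real variables, which suggests a sum-rate loss of order $In^2/t$. We show that the worst-case loss can be $m$ times larger. Fix $\delta\in(0,1)$ and suppose that $In^{1-\delta}\ge C_\delta m^2$. Then, for $t\ge In^3m^2$, the minimax expected loss over all algorithms is $\Theta(In^2m/t)$. For $In/m\le t\le In^3/m$ it is $\Theta(\sqrt{Inm/t})$, and here $In^{1-\delta}\ge C_\delta m$ suffices. The upper bounds hold in all dimensions and at every signal-to-noise ratio, without logarithmic factors. The hard distributions are discrete, with dependent entries. They are built from dense unions of induced matchings and from a real code with many disjoint recovery sets. By comparison, the stochastic best-response algorithm of Yang, Scutari, Palomar and Pesavento, with admissible parameters fixed in advance, has a worst-case loss that decays more slowly than $t^{-1/2}$.

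**Index Terms.** Ergodic sum-rate, minimax lower bounds, multi-agent systems, stochastic approximation.

## I. Introduction

In a fast-fading wireless network, transmitters must choose their covariance matrices before the channel is revealed. When the channel statistics are also unknown, the choice has to be learned from past realizations. Each independent realization takes a coherence interval to arrive. The number of samples needed therefore limits how fast the network can adapt, whatever its computing power and signaling.

Yang, Scutari, Palomar and Pesavento [1] introduced a parallel stochastic best-response method for such problems, and proved that its limit points are almost surely stationary. On the multiple-input multiple-output (MIMO) multiple-access channel (MAC), it is a simultaneous stochastic waterfilling algorithm that approaches the global optimum. Their experiments show fast convergence and good scaling with the number of users, which they attribute to using the curvature of the sampled rate function. No convergence rate is given. We ask how fast any method can be on this problem, even one that is centralized and stores all samples.

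Finite-time guarantees are available for matrix exponential learning [2] and projected gradient schemes [3]. They are of order $t^{-1/2}$ up to logarithms, with constants that depend on the channel gains. A faster rate follows from general theory. Since $\det^{1/m}$ is concave on $m\times m$ positive definite matrices, the exponential weights method of [4] has regret $O(In^2m\log t)$, hence loss $O(In^2m\log t/t)$ after averaging. That theory does not say whether the factor $m$ is needed for rate functions.

The closest lower bounds concern learning a quantum state under logarithmic loss, which is essentially the case $I=m=1$. There, $\widetilde O(\sqrt{n/t})$ is achievable [5], [6]. Regret lower bounds were recently given in [7], and [8, Sec. 10.30.21] reports the bound $\frac{n^2-1}{2}\log T-O_n(1)$ over $T$ rounds. Its coefficient is half the number of parameters, as is usual in likelihood problems. We know of no earlier lower bound for the ergodic rate that exceeds the parameter count.

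Our main contribution is such a bound, together with a matching algorithm. Specifically: i) if $In^{1-\delta}\ge C_\delta m^2$ and $t\ge In^3m^2$, every algorithm loses $\Omega(In^2m/t)$ on some distribution; ii) if $In^{1-\delta}\ge C_\delta m$ and $In/m\le t\le In^3/m$, every algorithm loses $\Omega(\sqrt{Inm/t})$ on some distribution; and iii) a regularized sample average attains both orders, with universal constants. The condition in i) can be met by many two-antenna users or by one user with a large array.

The lower bound uses the graphs of Alon, Moitra and Sudakov [9] and a real version of array codes [10]. The property of the code that we need, disjoint recovery sets, is the one studied in private information retrieval [11]. The information estimate follows [12]. What is new is the way these objects are combined into a fading channel. The upper bound adapts the leave-one-out analysis of exp-concave losses [13], [14]. The log-determinant barrier, used for $m=1$ in [6], lets us drop their smoothness or Lipschitz assumptions.

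Sec. II sets up the problem, and Sec. III states the bounds. Sec. IV applies them to the algorithm and performance measures of [1], and Sec. V concludes. The two main proofs are in the Appendix.

## II. Problem Formulation

After whitening the noise and absorbing the power budgets into the channels, the MAC problem of [1, Example #3] reads

$$
\underset{\mathbf Q\in\mathcal Q}{\text{maximize}}\quad U_P(\mathbf Q)\triangleq\mathbb E_{\mathbf H\sim P}\,[r(\mathbf Q,\mathbf H)],\qquad r(\mathbf Q,\mathbf H)\triangleq\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^H). \tag{1}
$$

Here $\mathbf H=[\mathbf H_1,\dots,\mathbf H_I]\in\mathbb C^{m\times In}$, and

$$
\mathcal Q\triangleq\{\operatorname{bdiag}(\mathbf Q_1,\dots,\mathbf Q_I):\ \mathbf Q_i\in\mathbb C^{n\times n},\ \mathbf Q_i\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q_i\le1\}.
$$

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

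**Assumptions.** Throughout the paper:

- (a) $I,m\ge1$ and $n\ge2$;
- (b) the samples $\mathbf H^0,\mathbf H^1,\dots$ are independent with a common law $P$, and $\mathbb E\log(1+\|\mathbf H\|)<\infty$.

The entries of a single sample may be dependent, also across users.

A *scheme* is a sequence of measurable, possibly randomized, maps $(\mathbf H^0,\dots,\mathbf H^{t-1})\mapsto\mathbf Q^t\in\mathcal Q$. This includes gradient, best-response and sample-average methods. The loss of a scheme and the minimax loss are

$$
\Delta_t(P)\triangleq\max_{\mathcal Q}U_P-\mathbb E\,U_P(\mathbf Q^t),\qquad \Delta_t^\star\triangleq\inf_{\text{schemes}}\ \sup_P\ \Delta_t(P).
$$

## III. The Limits of Stochastic Waterfilling

All our minimax lower bounds come from one construction with two integer parameters. The parameter $d$ is the size of the antenna groups within which correlations must be learned. The parameter $k$ is the number of receive antennas affected by the same unknown.

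**Theorem 1.** *There is a universal $c>0$, and for each $\delta\in(0,1)$ a constant $C_\delta\ge1$, with the following property. Let*

$$
2\le d\le n,\qquad 1\le k\le m,\qquad In^{1-\delta}\ge C_\delta\,mk. \tag{2}
$$

*Then there are laws $\{P_\theta\}_{\theta\in\Theta}$ with a common finite support, and a probability measure $\omega$ on $\Theta$, such that for every scheme and every $t\ge1$,*

$$
\omega\left\{\theta:\ \Delta_t(P_\theta)\ge c\min\Big(\frac{m}{k^2d},\ \frac{Indk}{t}\Big)\right\}\ge\frac12. \tag{3}
$$

*Each $P_\theta$ has an optimal covariance $\mathbf Q_\theta$ with $\mathbf H\mathbf Q_\theta\mathbf H^H\preceq2\mathbf I$ almost surely.*

*Proof:* See Appendix A. ∎

The matching scheme solves one concave program per iteration.

> **Algorithm 1: Sample average with a barrier**
>
> **Data:** weights $\mu_t>0$. Set $t=0$.
>
> (S.1) Compute $\mathbf Q^t=\arg\max_{\mathbf Q\in\mathcal Q}\big\{\sum_{s<t}r(\mathbf Q,\mathbf H^s)+\mu_t\log\det\mathbf Q\big\}$.
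>
> (S.2) Observe $\mathbf H^t$, increase $t$ by one, and return to (S.1).

**Theorem 2.** *Under Assumptions (a)–(b), Algorithm 1 satisfies, for all $t\ge0$,*

$$
\Delta_t(P)\le2\sqrt{\frac{Inm}{t+1}}\quad\text{if }\mu_t=\sqrt{\frac{m(t+1)}{In}},\qquad\quad
\Delta_t(P)\le\frac{33\,In^2m}{t+1}\quad\text{if }\mu_t=2\sqrt m .
$$

*Proof:* See Appendix B. ∎

We write $\asymp$ for equality up to universal constant factors.

**Corollary 3.** *Fix $\delta\in(0,1)$.*

*i) If $In^{1-\delta}\ge C_\delta m^2$, then*

$$
\Delta_t^\star\asymp\frac{In^2m}{t}\qquad\text{for } t\ge In^3m^2 .
$$

*Moreover, for every scheme there is a fixed, finitely supported $P$ with $\limsup_{t\to\infty} t\,\Delta_t(P)\ge c\,In^2m$.*

*ii) If $In^{1-\delta}\ge C_\delta m$, then*

$$
\Delta_t^\star\asymp\sqrt{\frac{Inm}{t}}\qquad\text{for } In/m\le t\le In^3/m .
$$

*iii) If $In^{1-\delta}\ge C_\delta m^2$ and $In^3/m\le t\le In^3m^2$, then $\Delta_t^\star\ge\frac c2\,n\,(I^2m/t^2)^{1/3}$. This is within a factor $O(m^{1/3})$ of Theorem 2.*

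*Proof:* The upper bounds are those of Theorem 2.

For i), take $d=n$ and $k=m$ in (3). The family does not depend on $t$, so the set of $\theta$ that belong to the event in (3) for infinitely many $t$ also has measure at least $1/2$.

For ii), let $w=\sqrt{mt/(In)}\in[1,n]$. Take $k=1$ and $d=\max(2,\lceil w\rceil)\in[w,2w]$. Both terms of the minimum in (3) are then at least $\frac12\sqrt{Inm/t}$.

For iii), let $w=(mt/(In^3))^{1/3}\in[1,m]$. Taking $d=n$ and $k=\lfloor w\rfloor$ gives the lower bound $cIn^2w/(2t)$. Theorem 2 gives $O(In^2\min(w^{3/2},m)/t)$, and $\min(w^{1/2},m/w)\le m^{1/3}$. ∎

**On the factor $m$.** When $k=m$, a sample from $P_\theta$ reveals one biased sign, which concerns one coordinate of $\theta$. An error in that coordinate is paid for at all $m$ receive antennas. Repeating each unknown $m$ times would have this effect, but would leave only about $In^2/m$ unknowns. The code produces the same effect while keeping $\Omega(In^2)$ unknowns. The induced matchings prevent the $m$ receive antennas from being coupled through other entries of the optimal covariance.

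**On Condition (2).** Some condition relating $m$ to $In$ is necessary. The rate depends on $\mathbf H$ only through $\mathbf H^H\mathbf H$, so Theorem 2 also holds with $\min(m,In)$ in place of $m$. We do not know whether the exponent $2$ in Corollary 3(i) can be lowered to $1$.

**On the hard distributions.** They require no high received signal-to-noise ratio, by the last statement of Theorem 1. They are, however, specially designed. Theorem 1 restricts guarantees that hold without a fading model. It makes no claim about Rayleigh fading or about the channels simulated in [1].

## IV. Applications

### A. The stochastic best-response algorithm

For problem (1), the method of [1, Sec. IV-C] is

$$
\begin{aligned}
\hat{\mathbf Q}_i^t&=\arg\max_{\mathbf Q_i\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q_i\le1}\big\{\rho^t\,r((\mathbf Q_i,\mathbf Q_{-i}^t),\mathbf H^t)+(1-\rho^t)\langle\mathbf Q_i-\mathbf Q_i^t,\mathbf F_i^{t-1}\rangle-\tau_i\|\mathbf Q_i-\mathbf Q_i^t\|_F^2\big\},\\
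\mathbf F_i^t&=(1-\rho^t)\mathbf F_i^{t-1}+\rho^t\nabla_ir(\mathbf Q^t,\mathbf H^t),\qquad
\mathbf Q_i^{t+1}=\mathbf Q_i^t+\gamma^{t+1}(\hat{\mathbf Q}_i^t-\mathbf Q_i^t),
\end{aligned}
$$

with $\tau_i>0$, $\rho^0=1$ and $\rho^t,\gamma^t\in(0,1]$. Its convergence theorem requires $\sum_t(\gamma^t)^2<\infty$. An elementary argument shows how far it is from Theorem 2.

**Proposition 4.** *Fix these parameters and $\mathbf Q^0$ independently of $P$, and let $\Gamma_t=\sum_{s=1}^t\gamma^s$. Then, for $t\ge1$,*

$$
\sup_P\Delta_t(P)\ge\tfrac18\min\{1,\ \tau_1/(4\Gamma_t)\}.
$$

*In particular, $\sqrt t\,\sup_P\Delta_t(P)\to\infty$ whenever $\sum_t(\gamma^t)^2<\infty$.*

*Proof:* Since $n\ge2$, there is a unit vector $\mathbf u$ with $\mathbf u^H\mathbf Q_1^0\mathbf u\le1/2$. Put $a=\min\{1,\tau_1/(4\Gamma_t)\}$. Let the channel be constant, with first row of $\mathbf H_1$ equal to $\sqrt a\,\mathbf u^H$ and all other entries zero.

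Then $r=\log(1+a\,\mathbf u^H\mathbf Q_1\mathbf u)$, so its gradients and all $\mathbf F_1^s$ have Frobenius norm at most $a$. Comparing the subproblem values at $\hat{\mathbf Q}_1^s$ and $\mathbf Q_1^s$ gives $\|\hat{\mathbf Q}_1^s-\mathbf Q_1^s\|_F\le a/\tau_1$. Hence $\mathbf u^H\mathbf Q_1^t\mathbf u\le3/4$, and the loss is at least $\log\frac{1+a}{1+3a/4}\ge a/8$. Finally, square summability implies $\Gamma_t=o(\sqrt t)$. ∎

Thus the worst-case loss can be improved from slower than $t^{-1/2}$ to $O(In^2m/t)$. Under the conditions of Corollary 3(i), no other surrogate, stepsize rule or signaling protocol can improve it further by more than a constant factor.

### B. Achievable sum-rate

The second performance measure in [1] is the time average of the rates $r(\mathbf Q^t,\mathbf H^t)$ actually obtained. Its expected shortfall over $T$ slots is $\frac1T\sum_{t<T}\Delta_t(P)$.

**Corollary 5.** *If $In^{1-\delta}\ge C_\delta m^2$ and $T\ge(In^3m^2)^2$, then*

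$$
\inf_{\text{schemes}}\ \sup_P\ \frac1T\sum_{t<T}\Delta_t(P)\asymp\frac{In^2m\log T}{T}.
$$

*Proof:* For the upper bound, sum the second estimate of Theorem 2. For the lower bound, take $d=n$, $k=m$ and $t_0=In^3m^2$. By (3), the $\omega$-average of $\Delta_t(P_\theta)$ is at least $cIn^2m/(2t)$ for $t\ge t_0$. It remains to note that $\sum_{t_0\le t<T}1/t\ge\log(T/t_0)\ge\frac12\log T$. ∎

In this range the general regret bound of [4] is therefore order-optimal for MIMO rate functions, even with independent samples.

### C. A single link and MIMO interference channels

For square channels the condition of Corollary 3(i) fails, but the parameter count is still exceeded by a power of $n$.

**Corollary 6.** *Let $I=1$, $m=n$ and $\delta\in(0,1)$. For $n$ sufficiently large in terms of $\delta$, and all $t\ge n^4$,*

$$
n^{5/2-\delta}/t\le\Delta_t^\star\le33\,n^3/t .
$$

*Proof:* Apply Corollary 3(i) with $m'=\lfloor(n^{1-\delta}/C_\delta)^{1/2}\rfloor$ receive antennas, and pad the channels with zero rows. The upper bound is Theorem 2. ∎

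A single link is also an instance of the interference channel problem [1, Example #2], with all other channels zero. The lower bounds for $I=1$ therefore hold for that problem, on instances where every stationary point is optimal.

## V. Conclusions

For MIMO MACs with $In^{1-\delta}\ge C_\delta m^2$, we have determined the minimax sum-rate loss up to universal constants in two ranges of the sample size. It is $\sqrt{Inm/t}$ for $In/m\le t\le In^3/m$, and $In^2m/t$ for $t\ge In^3m^2$. The latter exceeds the parameter count by the number of receive antennas. Two gaps remain: a factor of at most $O(m^{1/3})$ between these ranges, and the exponent of $n$ for a square link, which lies between $5/2$ and $3$.

## Appendix

### A. Proof of Theorem 1

We need three lemmas. A matching is *induced* if no edge of the graph joins two different edges of the matching. The first lemma is a weak form of [9, Theorem 2.6]. We include a short version of their argument that covers every number of vertices.

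**Lemma 7.** *For each $\delta\in(0,1)$ there is $A_\delta\ge1$ such that, for every $d\ge2$, some graph on $d$ vertices has at least $d^2/8$ edges, partitioned into at most $A_\delta d^{1+\delta}$ induced matchings.*

*Proof:* Fix an integer $b$ with $b^\delta\ge126$, and let $L$ be least with $b^L\ge d$. If $L<8b^4$, then $d$ is bounded in terms of $\delta$, and we take the complete graph with one edge per matching.

Otherwise, let $\kappa$ be the mean of $\|u-v\|^2$ for independent uniform $u,v\in\{1,\dots,b\}^L$. Join distinct $u,v$ when $|\|u-v\|^2-\kappa|\le L$. The variance of $\|u-v\|^2$ is at most $Lb^4$. By Chebyshev's inequality, at least three quarters of the pairs of distinct points are joined.

Color the edge $\{u,u'\}$ by $(u+u',\|u-u'\|^2)$. There are at most $(2b)^L(2L+1)$ colors. Distinct edges $\{u,u'\}$ and $\{v,v'\}$ of one color are diameters of one sphere. They are therefore disjoint, and

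$$
\|u-v\|^2+\|u'-v\|^2=\|u-u'\|^2 .
$$

If $u$ is joined to $v$, this forces $\|u'-v\|^2\le2L$. The number of integer vectors of squared norm at most $2L$ is at most $\mathrm e^{L}(\sum_{j\in\mathbb Z}\mathrm e^{-j^2/2})^L\le7^L$. So each edge is joined to at most $2\cdot7^L$ others of its color, and greedy coloring splits each color into at most $3\cdot7^L$ induced matchings.

The total number of matchings is at most $(126b)^L\le(bd)^{1+\delta}$. Finally, by averaging, some $d$ vertices span at least $\frac34\binom d2\ge d^2/8$ edges. Restrict the graph to them. ∎

We now construct the laws $P_\theta$. Put $C_\delta=512A_\delta$. Choose a prime $q\in[2k,4k]$ and let $g=\lfloor m/k\rfloor$, so that

$$
m/2\le gk\le m,\qquad gq^2\le16mk .
$$

**The graph.** Form $\lfloor n/d\rfloor$ disjoint *cells* of $d$ antennas in each user, and place the graph of Lemma 7 on every cell. This gives at least $Ind/16$ edges. Merging corresponding matchings of all cells partitions them into at most $A_\delta d^{1+\delta}$ induced matchings.

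Cut each matching into pieces of exactly $gq^2$ edges and delete the remainders. By (2), at most $16mkA_\delta d^{1+\delta}\le Ind/32$ edges are deleted. The remaining edge set $E$ is partitioned into induced matchings of size $gq^2$, and

$$
N\triangleq|E|\ge Ind/32. \tag{4}
$$

For $f\in E$, let $\mathbf u_f,\mathbf u_f'\in\mathbb R^{In}$ be the standard basis vectors of its endpoints, in a fixed order. For $z\in\mathbb R^E$, put

$$
\mathbf A(z)\triangleq\sum_{f\in E}z_f\,(\mathbf u_f\mathbf u_f'^{\,T}+\mathbf u_f'\mathbf u_f^T).
$$

**The code.** Arrange the edges of each matching as $g$ copies of the plane $\mathbb Z_q^2$. For $e\in E$ and $a\in\{1,\dots,k\}$, let $R_a(e)$ consist of the other $q-1$ points on the line of slope $a$ through $e$ in its plane. Since $q$ is prime, $R_1(e),\dots,R_k(e)$ are disjoint.

Let $\mathcal C\subseteq\mathbb R^E$ be the subspace of vectors that sum to zero on every line of slope $1,\dots,k$. There are $Nk/q\le N/2$ such lines. Therefore

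$$
\nu\triangleq\dim\mathcal C\ge N/2,\qquad\sum_{f\in R_a(e)}z_f=-z_e\quad\text{for all }z\in\mathcal C. \tag{5}
$$

Define

$$
K\triangleq\{z\in[-1,1]^E:\|\mathbf A(z)\|\le8\sqrt d\},\qquad\eta\triangleq\frac1{64k\sqrt d},\qquad\Theta\triangleq\eta\,(K\cap\mathcal C).
$$

Let $\omega$ be normalized $\nu$-dimensional volume on $\Theta$.

**The channel.** Given $\theta\in\Theta$, draw a matrix $\mathbf G\in\mathbb R^{m\times In}$ as follows.

1. Choose a matching uniformly. In its $j$-th plane choose an edge $e_j$ uniformly, independently for $j=1,\dots,g$.
2. Given these edges, choose independent signs $\sigma_j$ with $\Pr(\sigma_j=\pm1)=(1\pm\theta_{e_j})/2$. Independently, choose fair independent signs $\varepsilon_f$, $f\in E$.
3. For $j\le g$ and $a\le k$, let row $(j,a)$ of $\mathbf G$ be the transpose of

$$
\mathbf h_{j,a}=\frac1{\sqrt{2(q-1)}}\sum_{f\in R_a(e_j)}\varepsilon_f\,(\mathbf u_f-\sigma_j\mathbf u_f').
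$$

The other $m-gk$ rows are zero.

Let $N_i$ be the number of edges within user $i$. Let $\mathbf D$ be diagonal, with $D_{uu}=\deg(u)/(2N_i)$ for a nonisolated antenna $u$ of user $i$, and $D_{uu}=0$ for an isolated antenna. Write $\mathbf D^{-1/2}$ for the pseudoinverse of $\mathbf D^{1/2}$. We define $P_\theta$ as the law of $\mathbf H=\mathbf G\mathbf D^{-1/2}$. Its support is finite and does not depend on $\theta$.

The next lemma turns sum-rate loss into estimation error.

**Lemma 8.** *There is a continuous map $\hat\theta:\mathcal Q\to\mathbb R^E$, not depending on $\theta$, such that for all $\theta\in\Theta$ and $\mathbf Q\in\mathcal Q$,*

$$
\max_{\mathcal Q}U_{P_\theta}-U_{P_\theta}(\mathbf Q)\ge\frac m{32N}\,\|\hat\theta(\mathbf Q)-\theta\|^2. \tag{6}
$$

*The maximum is attained at a matrix $\mathbf Q_\theta$ with $\mathbf H\mathbf Q_\theta\mathbf H^H\preceq2\mathbf I$.*

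*Proof:* Put $\mathbf X_\theta=\mathbf I+2(q-1)\mathbf A(\theta)$ and $\mathbf Q_\theta=\mathbf D^{1/2}\mathbf X_\theta\mathbf D^{1/2}$. Since $2(q-1)\|\mathbf A(\theta)\|\le8k\cdot8\eta\sqrt d=1$, we have $\mathbf X_\theta\succeq\mathbf 0$. It has unit diagonal, and every edge lies within one user. Hence $\mathbf Q_\theta\in\mathcal Q$.

The columns of $\mathbf G$ at isolated antennas vanish, so $\mathbf H\mathbf Q_\theta\mathbf H^H=\mathbf G\mathbf X_\theta\mathbf G^T$. Different rows of $\mathbf G$ use disjoint sets of edges of one induced matching, and $\mathbf X_\theta$ has no nonzero entry between two such edges. Thus $\mathbf G\mathbf X_\theta\mathbf G^T$ is diagonal. By (5), its entry in row $(j,a)$ is

$$
1-2\sigma_j\sum_{f\in R_a(e_j)}\theta_f=1+2\sigma_j\theta_{e_j}\le2 .
$$

With $p_e^\sigma\triangleq1+\sigma\theta_e$, we obtain

$$
r(\mathbf Q_\theta,\mathbf H)=\sum_{j,a}\log\big(2p_{e_j}^{\sigma_j}\big). \tag{7}
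$$

Now take any $\mathbf Q\in\mathcal Q$ and put $\mathbf X=\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}\succeq\mathbf 0$. The power constraints give $\sum_u\deg(u)X_{uu}\le2N$. Define the positive numbers

$$
y_{e,a}^\sigma\triangleq\frac12+\frac1{4(q-1)}\sum_{f\in R_a(e)}(\mathbf u_f-\sigma\mathbf u_f')^T\mathbf X\,(\mathbf u_f-\sigma\mathbf u_f').
$$

Hadamard's inequality, followed by Jensen's inequality over the signs $\varepsilon_f$, gives

$$
\mathbb E_\varepsilon\,r(\mathbf Q,\mathbf H)\le\sum_{j,a}\log\big(1+\mathbb E_\varepsilon\,\mathbf h_{j,a}^T\mathbf X\mathbf h_{j,a}\big)=\sum_{j,a}\log\big(2y_{e_j,a}^{\sigma_j}\big). \tag{8}
$$

For fixed $a$, each $f$ lies in $R_a(e)$ for exactly $q-1$ edges $e$. Therefore

$$
\sum_{e,\sigma}y_{e,a}^\sigma=N+\frac12\sum_u\deg(u)X_{uu}\le2N=\sum_{e,\sigma}p_e^\sigma. \tag{9}
$$

Each edge is one of $e_1,\dots,e_g$ with probability $g/N$. Also, $\log x\le x-1$ applied to $x=\sqrt{y/p}$ gives $p\log(p/y)\ge(\sqrt p-\sqrt y)^2+p-y$. Combining these facts with (7)–(9),

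$$
U_{P_\theta}(\mathbf Q_\theta)-U_{P_\theta}(\mathbf Q)\ \ge\ \frac g{2N}\sum_{e,a,\sigma}p_e^\sigma\log\frac{p_e^\sigma}{y_{e,a}^\sigma}\ \ge\ \frac g{2N}\sum_{e,a}\Big(\sqrt{p_e^+}-\sqrt{y_{e,a}^+}\Big)^2 .
$$

In particular, $\mathbf Q_\theta$ is optimal. Since $p_e^+\le2$, each square is at least $\frac18(\min(y_{e,a}^+,2)-1-\theta_e)^2$. Set

$$
\hat\theta_e(\mathbf Q)=\frac1k\sum_{a=1}^k\big(\min(y_{e,a}^+,2)-1\big).
$$

By convexity of the square, the loss is at least $\frac{gk}{16N}\|\hat\theta(\mathbf Q)-\theta\|^2$. Since $gk\ge m/2$, this proves (6). ∎

The last lemma shows that the spectral constraint leaves enough codewords.

**Lemma 9.** $\operatorname{vol}_\nu(\Theta)\ge(\eta/(2\pi\mathrm e))^\nu$.

*Proof:* Let $z$ be uniform on $[-1,1]^E$, and let $\mathbf v$ be a real unit vector supported on one cell. Then $\mathbf v^T\mathbf A(z)\mathbf v$ is a linear form in $z$ whose squared coefficients sum to at most $2$. By Hoeffding's inequality, it exceeds $4\sqrt d$ in absolute value with probability at most $2\mathrm e^{-4d}$.

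The unit sphere of $\mathbb R^d$ has a $\frac14$-net of at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So each cell's block of $\mathbf A(z)$ has norm at most $8\sqrt d$ with probability at least $1-2(9\mathrm e^{-4})^d\ge1/2$. The blocks are independent, and at most $N$ cells contain an edge. Hence $\operatorname{vol}_N(K)\ge2^N2^{-N}=1$. As $K\subseteq[-1,1]^E$, its standard Gaussian measure is at least $(2\pi\mathrm e)^{-N/2}$.

For $w\in\mathcal C^\perp$, let $\phi(w)$ be the standard Gaussian measure, within $\mathcal C$, of $(K-w)\cap\mathcal C$. Marginals of log-concave functions are log-concave [15]. Since $K$ is convex and symmetric, $\phi$ is therefore log-concave and even, and so is maximal at $0$. The Gaussian measure of $K$ is an average of $\phi$. Consequently

$$
\operatorname{vol}_\nu(K\cap\mathcal C)\ge\phi(0)\ge(2\pi\mathrm e)^{-N/2}\ge(2\pi\mathrm e)^{-\nu}.
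$$

Scaling by $\eta$ completes the proof. ∎

**Proof of Theorem 1.** Fix a scheme, $t\ge1$, and a measurable $\Theta'\subseteq\Theta$ with $\omega(\Theta')\ge1/2$. Draw $\theta$ uniformly from $\Theta'$. By Lemma 9, its differential entropy in $\mathcal C$ satisfies

$$
h(\theta)\ge\nu\log\frac\eta{4\pi\mathrm e}. \tag{10}
$$

We next bound the mutual information $J$ between $\theta$ and the $t$ samples. Only the laws of the signs $\sigma_j$ depend on $\theta$. For signs with means $x,x'\in[-\eta,\eta]$, the relative entropy is at most the chi-square divergence $(x-x')^2/(1-x'^2)\le2(x-x')^2$. By data processing,

$$
D(P_\theta\,\|\,P_{\theta'})\le\frac{2g}N\|\theta-\theta'\|^2 .
$$

The set $\Theta$ lies in a ball of radius $\eta\sqrt N$ in $\mathcal C$. It therefore contains a net of radius $N/\sqrt{tg}$ with at most $(1+2w)^\nu$ points, where $w=\eta\sqrt{tg/N}$. Let $M$ be the uniform mixture of the laws $P_{\theta'}^{\otimes t}$ over this net. Bounding $M$ below by the term of the nearest net point gives

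$$
J\le\sup_{\theta\in\Theta}D(P_\theta^{\otimes t}\,\|\,M)\le\nu\log(1+2w)+2N\le\nu\,(\log(1+2w)+4). \tag{11}
$$

The independent random seed of the scheme adds no information.

Let $\tilde\theta$ be the orthogonal projection of $\hat\theta(\mathbf Q^t)$ onto $\mathcal C$. Conditioning reduces entropy, and the Gaussian maximizes entropy for a given second moment. Hence

$$
h(\theta)-J\le h(\theta-\tilde\theta)\le\frac\nu2\log\Big(\frac{2\pi\mathrm e}\nu\,\mathbb E\|\theta-\hat\theta(\mathbf Q^t)\|^2\Big).
$$

With (10), (11) and $\nu\ge N/2$, this yields

$$
\mathbb E\|\theta-\hat\theta(\mathbf Q^t)\|^2\ \ge\ \frac{\nu\,\mathrm e^{-8}}{2\pi\mathrm e\,(4\pi\mathrm e)^2}\cdot\frac{\eta^2}{(1+2w)^2}\ \ge\ c_1N\min\Big(\eta^2,\frac N{tg}\Big)
$$

for a universal $c_1>0$. By (6), (4) and $m/g\ge k$, the average of $\Delta_t(P_\theta)$ over $\Theta'$ is at least

$$
\frac{c_1}{32}\min\Big(\frac m{4096\,k^2d},\ \frac{Indk}{32\,t}\Big)\ \ge\ c\min\Big(\frac m{k^2d},\ \frac{Indk}t\Big),\qquad c\triangleq2^{-17}c_1 .
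$$

If (3) failed, the complement of the event in (3) would be an admissible $\Theta'$ with a strictly smaller average. This contradiction proves (3). The last statement of the theorem is part of Lemma 8. ∎

### B. Proof of Theorem 2

We start with a deterministic lemma. Fix $\mu>0$ and matrices $\mathbf H^0,\dots,\mathbf H^t$. Write $r_s=r(\cdot,\mathbf H^s)$ and

$$
F(\mathbf Q)\triangleq\sum_{s=0}^tr_s(\mathbf Q)+\mu\log\det\mathbf Q .
$$

Let $\bar{\mathbf Q}$ and $\mathbf Q^{(s)}$ maximize $F$ and $F-r_s$ over $\mathcal Q$, respectively. They are unique and positive definite. Put $\beta_s\triangleq r_s(\bar{\mathbf Q})-r_s(\mathbf Q^{(s)})$.

**Lemma 10.** *For every $s$, $0\le\beta_s\le m/\mu$. If $\mu\ge2\sqrt m$, then also $\sum_s\beta_s\le32\,In^2m$.*

*Proof:* Fix $s$. Let $\mathbf Q'=\mathbf Q^{(s)}$, and let $\boldsymbol\Lambda=\log(\bar{\mathbf Q}^{-1/2}\mathbf Q'\bar{\mathbf Q}^{-1/2})$ have eigenvalues $\lambda_j$. We have

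$$
\beta_s=\big[F(\bar{\mathbf Q})-F(\mathbf Q')\big]+\big[(F-r_s)(\mathbf Q')-(F-r_s)(\bar{\mathbf Q})\big]. \tag{12}
$$

By first-order optimality and concavity of the rate functions, each bracket is at least the corresponding Bregman divergence of $-\mu\log\det$. Adding the two divergences gives

$$
\beta_s\ge\mu\sum_j(\mathrm e^{\lambda_j}+\mathrm e^{-\lambda_j}-2)\ge\mu\|\boldsymbol\Lambda\|_F^2 .
$$

Along the path $\bar{\mathbf Q}^{1/2}\mathrm e^{v\boldsymbol\Lambda}\bar{\mathbf Q}^{1/2}$, $0\le v\le1$, the derivative of $r_s$ is

$$
\operatorname{tr}\big(\boldsymbol\Lambda\,\mathbf B^H(\mathbf I+\mathbf B\mathbf B^H)^{-1}\mathbf B\big),\qquad\mathbf B=\mathbf H^s\bar{\mathbf Q}^{1/2}\mathrm e^{v\boldsymbol\Lambda/2}.
$$

The matrix multiplying $\boldsymbol\Lambda$ has rank at most $m$ and eigenvalues in $[0,1]$. Thus $\beta_s\le\sqrt m\,\|\boldsymbol\Lambda\|_F$. The two bounds on $\beta_s$ give $\|\boldsymbol\Lambda\|_F\le\sqrt m/\mu$ and $\beta_s\le m/\mu$.

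Now let $\mu\ge2\sqrt m$. Then $\|\boldsymbol\Lambda\|\le1/2$, so

$$
\tfrac12\bar{\mathbf Q}\preceq\mathbf Q'\preceq2\bar{\mathbf Q}. \tag{13}
$$

Put $\mathbf S_j=\mathbf I+\mathbf H^j\bar{\mathbf Q}(\mathbf H^j)^H$. On the $In^2$-dimensional real space of block-diagonal Hermitian matrices, define

$$
\mathbf W_j(\mathbf Z)=\mathbf S_j^{-1/2}\mathbf H^j\mathbf Z(\mathbf H^j)^H\mathbf S_j^{-1/2},\qquad
\|\mathbf Z\|_*^2=\sum_{j=0}^t\|\mathbf W_j(\mathbf Z)\|_F^2+\mu\|\bar{\mathbf Q}^{-1/2}\mathbf Z\bar{\mathbf Q}^{-1/2}\|_F^2 .
$$

The form $\|\cdot\|_*^2$ is the negative Hessian of $F$ at $\bar{\mathbf Q}$, and does not depend on $s$. Let $\{\mathbf E_a\}$ be an orthonormal basis for it, and put $\ell_j=\sum_a\|\mathbf W_j(\mathbf E_a)\|_F^2$. Then

$$
\|\mathbf W_j(\mathbf Z)\|_F^2\le\ell_j\|\mathbf Z\|_*^2,\qquad\sum_j\ell_j\le In^2. \tag{14}
$$

Take $\mathbf Z=\mathbf Q'-\bar{\mathbf Q}$. By (13), every $\mathbf Q$ on the segment from $\bar{\mathbf Q}$ to $\mathbf Q'$ satisfies $\mathbf Q^{-1}\succeq\bar{\mathbf Q}^{-1}/2$ and $(\mathbf I+\mathbf H^j\mathbf Q(\mathbf H^j)^H)^{-1}\succeq\mathbf S_j^{-1}/2$. For Hermitian $\mathbf Y$, the quantity $\operatorname{tr}(\mathbf M\mathbf Y\mathbf M\mathbf Y)$ is monotone in $\mathbf M\succeq\mathbf 0$. So $-\nabla^2F(\mathbf Q)[\mathbf Z,\mathbf Z]\ge\|\mathbf Z\|_*^2/4$ on the segment. Taylor's formula, the optimality of $\bar{\mathbf Q}$ and (12) now give

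$$
\beta_s\ge F(\bar{\mathbf Q})-F(\mathbf Q')\ge\|\mathbf Z\|_*^2/8 .
$$

On the other hand, (13) shows that the eigenvalues of $\mathbf W_s(\mathbf Z)$ are at least $-1/2$. Since $-\log(1+x)\le2|x|$ for $x\ge-1/2$,

$$
\beta_s=-\log\det(\mathbf I+\mathbf W_s(\mathbf Z))\le2\sqrt m\,\|\mathbf W_s(\mathbf Z)\|_F .
$$

By (14), $\beta_s^2\le4m\ell_s\|\mathbf Z\|_*^2\le32m\ell_s\beta_s$. Hence $\beta_s\le32m\ell_s$, and summing over $s$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\mathbf Q^\star$ maximize $U_P$, and apply Lemma 10 to $t+1$ independent samples with $\mu=\mu_t$. Concavity and the optimality of $\bar{\mathbf Q}$ give

$$
\sum_{s=0}^t\big[r_s(\mathbf Q^\star)-r_s(\bar{\mathbf Q})\big]\le-\mu\operatorname{tr}\big(\bar{\mathbf Q}^{-1}(\mathbf Q^\star-\bar{\mathbf Q})\big)\le\mu In .
$$

Each $\mathbf Q^{(s)}$ has the same law as the iterate $\mathbf Q^t$ of Algorithm 1, and is independent of $\mathbf H^s$. All the rates involved are integrable by Assumption (b). Therefore

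$$
(t+1)\,\Delta_t(P)=\mathbb E\sum_{s=0}^t\big[r_s(\mathbf Q^\star)-r_s(\mathbf Q^{(s)})\big]\le\mu In+\mathbb E\sum_{s=0}^t\beta_s .
$$

The first estimate of Lemma 10 gives $\Delta_t(P)\le\mu In/(t+1)+m/\mu$. This equals $2\sqrt{Inm/(t+1)}$ for $\mu=\sqrt{m(t+1)/(In)}$. For $\mu=2\sqrt m$, the second estimate and $n\ge2$ give

$$
(t+1)\,\Delta_t(P)\le2\sqrt m\,In+32\,In^2m\le33\,In^2m. \qquad∎
$$
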